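# A Short Proof of the Poincaré Criterion for Local Input-to-State Stability of Periodic Orbits with Impulse Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veer, Rakesh and Poulakakis proved that a periodic orbit of a system with impulse effects, with one transversal impact per period, is locally input-to-state stable if and only if the corresponding fixed point of the forced Poincaré map is. We give a short, self-contained proof. It rests on one scalar inequality: along the orbit, the switching function is at least a constant multiple of the time remaining until impact. Together with Gronwall's inequality and the intermediate value theorem, this locates the next impact of every nearby solution. Both implications then follow, with the same explicit formula for the comparison functions. The proof asks only that the vector field and reset map be locally Lipschitz and that the switching function be continuously differentiable, and it allows bounded measurable inputs. It also gives the corresponding equivalence for local exponential stability under zero input.

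## I. Introduction

A system with impulse effects follows a differential equation until its state meets a switching surface, where the state is reset. Walking gaits of legged robots are commonly modeled as periodic orbits of such systems, and their stability is tested on the Poincaré map, which takes each impact to the next. Without inputs, this test is justified by Grizzle, Abba and Plestan [2] for asymptotic stability and by Morris and Grizzle [3] for exponential stability; on the scope of the latter proof, see [1, Remark 3]. Lou, Li and Sanfelice [4] treat asymptotic stability in the framework of hybrid inclusions.

Under persistent disturbances the relevant property is local input-to-state stability (LISS). Veer, Rakesh and Poulakakis [1, Theorem 1] showed that an orbit with one transversal impact per period is LISS exactly when the fixed point of its forced Poincaré map is LISS. The inputs may enter both the flow and the resets. Their proof goes through nine lemmas and two propositions and has three substantial parts:

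1. Fréchet differentiability of the flow and of the impact time with respect to the input signal, the latter by the implicit function theorem in a Banach space [1, Lemmas 1 and 2].
2. A comparison, on the switching surface, of the distances to the orbit and to the fixed point, by Taylor expansion of both the orbit and the surface [1, Lemmas 3–6 and Proposition 1].
3. Estimates between impacts, made uniform along the orbit by finite covers [1, Lemmas 7–9].

We know of no other complete proof. One could try to pass through zero-input asymptotic stability, which implies LISS both for hybrid systems [5] and for the Poincaré map [1, Theorem 2]. That route takes the unforced Poincaré theorem and a converse Lyapunov theorem as given, and it needs a translation between solution concepts. It also does not express one LISS estimate in terms of the other.

The contribution of this paper is to replace all three parts by one elementary estimate, Proposition 1. Let $w$ be the nominal solution, $T^*$ its impact time, and $H$ the function that defines the surface. Since the orbit meets the surface only once, and transversally, there is an $m>0$ with

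$$|H(w(\sigma))|\ge m\,|T^*-\sigma|$$

along the whole orbit and slightly beyond the impact. Hence, if a point of the surface is close to $w(\sigma)$, then $\sigma$ is proportionally close to $T^*$, and the point is proportionally close to the fixed point. This controls both the time and the place of every perturbed impact. The distance comparison in part 2 is the special case in which the impact is immediate. No perturbed solution is differentiated with respect to its data, so the smoothness assumptions of [1] can be weakened.

Several ingredients come from earlier work. From [1, Remark 5 and Lemmas 7–9] we keep the Gronwall comparison with a nominal solution that starts at a nearest point of the orbit and is continued past the impact. As in [1], we convert between step count and time through bounds on the duration of a step; such conversions are also familiar for sampled-data systems [6]. Tucker and Ames [7, Lemma 1] use linear bounds on the switching function near an impact to show that a displaced surface is reached. The distance comparison is an instance of what variational analysis calls subtransversality [8]. The proofs below invoke none of these results.

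## II. Background

This section recalls the setting of [1], with weaker regularity assumptions.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for the distance from a point to a set, and $\|\cdot\|_\infty$ for the supremum norm of a function or sequence. Discrete inputs are bounded sequences $\bar v=(v_0,v_1,\dots)$ in $\mathbb R^q$. Continuous-time inputs belong to the set $\mathcal U$ of bounded continuous functions $u:[0,\infty)\to\mathbb R^p$, as in [1]. The paper holds word for word if "continuous" in the definition of $\mathcal U$ is replaced by "piecewise continuous" or by "measurable".

The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. A continuous function $\beta(\rho,t)$ on $[0,\infty)^2$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $\rho$ and, for each $\rho>0$, decreases strictly to $0$ as $t\to\infty$.

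### B. Forced Systems With Impulse Effects

Given $H:\mathbb R^n\to\mathbb R$, put $\mathcal S=\{H=0\}$ and $\mathcal S^+=\{H>0\}$. The system is

$$
\begin{cases}
\dot x=f(x,u), & x\notin\mathcal S,\\
x^+=\Delta(x^-,v), & x^-\in\mathcal S .
\end{cases}\tag{1}
$$

We assume:

- **A.1)** $f:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ is locally Lipschitz.
- **A.2)** $H$ is continuously differentiable.
- **A.3)** $\Delta:\mathbb R^n\times\mathbb R^q\to\mathbb R^n$ is locally Lipschitz.

These hold in [1], where $f$ and $H$ are $C^2$, $0$ is a regular value of $H$, and $\Delta$ is $C^1$.

Let $\varphi(t,z,u)$ be the maximal solution of $\dot y=f(y,u(t))$, $y(0)=z$, understood in integral form and with resets ignored. We use two textbook facts [9, Appendix C]. First, this solution exists, is unique, and can be continued for as long as it stays in a compact set. Second, Gronwall's inequality: if $g\ge0$ is continuous and $g(t)\le a+L\int_0^t g$ with constants $a,L\ge0$, then $g(t)\le ae^{Lt}$.

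The assumptions on the orbit are those of [1]. There are $x^*\in\mathcal S$ and $T^*>0$ such that:

- **A.4)** $\Delta(x^*,0)\in\mathcal S^+$.
- **A.5)** The nominal solution $w(t):=\varphi(t,\Delta(x^*,0),0)$ exists on $[0,T^*]$, and $w(T^*)=x^*$.
- **A.6)** The closure $\overline{\mathcal O}=w([0,T^*])$ of the orbit $\mathcal O:=w([0,T^*))$ meets $\mathcal S$ only at $x^*$.
- **A.7)** $\nabla H(x^*)\cdot f(x^*,0)<0$.

### C. Forced Poincaré Map

Let $T_{\rm I}(z,u)$ be the first time $t\ge0$ at which $\varphi(t,z,u)\in\mathcal S$, or $\infty$ if there is none. In particular, $T_{\rm I}(z,u)=0$ for $z\in\mathcal S$. The forced Poincaré map is

$$P(x,u,v):=\varphi\big(T_{\rm I}(z,u),z,u\big),\qquad z=\Delta(x,v),$$

defined whenever $T_{\rm I}(z,u)<\infty$. From a point $x_0\in\mathcal S$ and a time $t_0\geq 0$, the inputs $u,\bar v$ generate the discrete system

$$x_{k+1}=P(x_k,u_k,v_k),\tag{2}$$

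where

$$u_k:=u(t_k+\cdot),\qquad z_k:=\Delta(x_k,v_k),\qquad t_{k+1}:=t_k+T_{\rm I}(z_k,u_k).$$

When (2) is considered on its own, we take $t_0=0$. Another value of $t_0$ amounts to replacing $u$ by its tail $u(t_0+\cdot)\in\mathcal U$, whose norm is no larger.

The solution of (1) from $x(0)\in\mathcal S^+$ equals $\varphi(t,x(0),u)$ before the time $t_0:=T_{\rm I}(x(0),u)$. Its first pre-impact state is $x_0:=\varphi(t_0,x(0),u)$, the later ones obey (2), and

$$x(t)=\varphi(t-t_k,z_k,u_k),\qquad t_k\le t<t_{k+1}.\tag{3}$$

If an impact time is infinite, the sequence stops and $x(t)$ follows the differential equation for as long as that solution exists.

### D. Stability Definitions

**Definition 1.** The orbit $\mathcal O$ is *LISS* if there are $\delta>0$, $\beta\in\mathcal{KL}$ and $\alpha_1,\alpha_2\in\mathcal K$ with the following property. Whenever $x(0)\in\mathcal S^+$ and $\operatorname{dist}(x(0),\mathcal O)$, $\|u\|_\infty$, $\|\bar v\|_\infty$ are all less than $\delta$, the solution of (1) satisfies

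$$\operatorname{dist}(x(t),\mathcal O)\le\beta(\operatorname{dist}(x(0),\mathcal O),t)+\alpha_1(\|u\|_\infty)+\alpha_2(\|\bar v\|_\infty).\tag{4}$$

**Definition 2.** The fixed point $x^*$ is *LISS* if there are $\delta>0$, $\beta\in\mathcal{KL}$ and $\alpha_1,\alpha_2\in\mathcal K$ with the following property. Whenever $x_0\in\mathcal S$ and $\|x_0-x^*\|$, $\|u\|_\infty$, $\|\bar v\|_\infty$ are all less than $\delta$, the solution of (2) satisfies

$$\|x_k-x^*\|\le\beta(\|x_0-x^*\|,k)+\alpha_1(\|u\|_\infty)+\alpha_2(\|\bar v\|_\infty).\tag{5}$$

The estimates are required for as long as the solution is defined. Theorem 1 shows that also requiring existence for all time gives the same notions. In either setting, *local exponential stability* (LES) means that the estimate holds for zero inputs with $\beta(\rho,t)=N\rho e^{-\omega t}$, for some $N\ge1$ and $\omega>0$.

## III. Main Results

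The first result describes a single continuous phase, started either near the orbit or by a reset near $x^*$. It assumes no stability.

**Proposition 1.** *Under A.1–A.7 there are constants $c\ge1$ and $r>0$ with the following property. Let $u\in\mathcal U$ and $0\le\varepsilon\le r$, and suppose that either*

*(a) $z\in\mathcal S\cup\mathcal S^+$ and $\operatorname{dist}(z,\mathcal O)+\|u\|_\infty\le\varepsilon$; or*

*(b) $z=\Delta(x,v)$, where $x\in\mathcal S$ and $\|x-x^*\|+\|u\|_\infty+\|v\|\le\varepsilon$.*

*Then $\tau:=T_{\rm I}(z,u)\le c$, and*

$$\operatorname{dist}(\varphi(t,z,u),\mathcal O)\le c\varepsilon\qquad(0\le t\le\tau),\tag{6}$$

$$\|\varphi(\tau,z,u)-x^*\|\le c\varepsilon.\tag{7}$$

*In case (b), moreover, $z\in\mathcal S^+$ and $\tau\ge1/c$.*

Proposition 1 is proved in Section IV. From it, Section V derives the main theorem of [1], together with the existence statement [1, Proposition 2] and the exponential version [1, Corollary 1].

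**Theorem 1.** *Under A.1–A.7, the following are equivalent:*

*(i) the orbit $\mathcal O$ of (1) is LISS;*

*(ii) the fixed point $x^*$ of (2) is LISS.*

*When they hold, $\delta$ can be chosen so that the solutions in Definitions 1 and 2 exist for all time, with consecutive impacts at least $1/c$ apart.*

**Corollary 1.** *Under A.1–A.7 and with zero inputs, $\mathcal O$ is LES if and only if $x^*$ is LES.*

**Remark 1.** Proposition 1 also gives the distance comparison [1, Proposition 1]. Let $x\in\mathcal S$ and $d=\operatorname{dist}(x,\mathcal O)$. Then $d\le\|x-x^*\|$ because $x^*\in\overline{\mathcal O}$. If $d\le r$, case (a) with $z=x$ and $u=0$ has $\tau=0$, so (7) reads $\|x-x^*\|\le cd$. If $d>r$, then $\|x-x^*\|\le d+\operatorname{diam}\mathcal O\le(1+r^{-1}\operatorname{diam}\mathcal O)\,d$.

**Remark 2.** The differentiability of $P$ under the smoother hypotheses of [1], and the separate criterion [1, Theorem 2] that uses it, are neither needed nor reproved here.

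## IV. Proof of Proposition 1

*Step 1: The switching function measures the time to impact.* Continue $w$ a little beyond $T^*$ as a solution of $\dot w=f(w,0)$, and put $h=H\circ w$, a $C^1$ function. By A.6 and A.7, $h'<0$ at every zero of $h$ in $[0,T^*]$. These zeros are therefore isolated, and two consecutive zeros cannot both be downward crossings. So $T^*$ is the only one, and $h>0$ on $[0,T^*)$.

The quotient $h(\sigma)/(T^*-\sigma)$, given the value $-h'(T^*)$ at $\sigma=T^*$, is continuous, and it is positive on $[0,T^*]$. Hence there are $\overline T\in(T^*,\tfrac32T^*]$ and $m>0$ such that

$$\frac{h(\sigma)}{T^*-\sigma}\ge m\qquad(0\le\sigma\le\overline T,\ \sigma\ne T^*).\tag{8}$$

*Step 2: The solution follows $w$.* Let $K$ be the compact set of points at distance at most $1$ from $w([0,\overline T])$. Let $L\ge1$ be a Lipschitz constant for $w$ on $[0,\overline T]$, and for $f$, $\Delta$ and $H$ with the state in $K$ and inputs of norm at most $1$. Put $E:=Le^{L\overline T}\varepsilon$, and fix $r>0$ so small that $\varepsilon\le r$ implies

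$$E<1,\qquad LE<m(\overline T-T^*).\tag{9}$$

In particular $\varepsilon<1$ and $LE<mT^*/2$.

In case (a), choose $s\in[0,T^*]$ so that $w(s)$ is a point of $\overline{\mathcal O}$ nearest to $z$. In case (b), take $s=0$, so that $\|z-w(s)\|\le L(\|x-x^*\|+\|v\|)$. Write

$$y(t):=\varphi(t,z,u),\qquad g(t):=\|y(t)-w(s+t)\|+\|u\|_\infty .$$

In both cases $g(0)\le L\varepsilon<1$. As long as $t\le\overline T-s$ and $g$ has not exceeded $1$, the solution $y$ stays in $K$ and $g(t)\le L\varepsilon+L\int_0^tg$. Gronwall's inequality then gives $g(t)\le E<1$. Thus $g$ never reaches $1$, the solution $y$ exists on $[0,\overline T-s]$, and on this interval

$$\|y(t)-w(s+t)\|\le E,\qquad |H(y(t))-h(s+t)|\le LE.\tag{10}$$

*Step 3: The impact.* In case (a), $H(z)\ge0$ by assumption. In case (b), (8)–(10) give $H(z)\ge mT^*-LE>0$, so $z\in\mathcal S^+$. In both cases they also give

$$H(y(\overline T-s))\le-m(\overline T-T^*)+LE<0 .$$

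By the intermediate value theorem, $y$ meets $\mathcal S$ at a first time $\tau<\overline T-s$. Since $H(y(\tau))=0$, (8) and (10) yield

$$|s+\tau-T^*|\le\frac{|h(s+\tau)|}{m}\le\frac{LE}{m}<\frac{T^*}{2}.\tag{11}$$

In case (b), where $s=0$, this shows that $\tau>T^*/2$.

By (11) and the Lipschitz bound on $w$, the point $w(s+\tau)$ lies within $L^2E/m$ of $w(T^*)=x^*$. For $0\le t\le\tau$, either $s+t\le T^*$ and $w(s+t)\in\overline{\mathcal O}$, or $T^*<s+t\le s+\tau$ and $w(s+t)$ also lies within $L^2E/m$ of $x^*\in\overline{\mathcal O}$. By (10), the left-hand sides of (6) and (7) are therefore at most $(1+L^2/m)E$. The proposition follows with

$$c:=\max\Big\{\overline T,\ 2/T^*,\ (1+L^2/m)Le^{L\overline T}\Big\}.\qquad\blacksquare$$

## V. Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The two implications share their setup. By the *error* of a solution we mean $\operatorname{dist}(x(t),\mathcal O)$ for (1) and $\|x_k-x^*\|$ for (2); in the second case, time is the index $k$.

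Suppose that one of the two systems is LISS, with data $\delta,\beta,\alpha_1,\alpha_2$, and put $\gamma:=\alpha_1+\alpha_2$. Adding $\rho e^{-t}$ to $\beta(\rho,t)$ if necessary, we may assume that $\beta(\rho,0)\ge\rho$. Consider a solution of the *other* system, with initial error $\rho$ and inputs $u,\bar v$. Set $\mu:=\|u\|_\infty+\|\bar v\|_\infty$ and

$$b(t):=\beta\big(c(\rho+\mu),t\big)+\gamma(\mu)+\mu,\qquad\theta(t):=\max\{t/c-2,\,0\}.$$

The function $b$ is continuous and nonincreasing, $b(0)\ge c(\rho+\mu)$, and $b(0)\to0$ as $\rho+\mu\to0$. We restrict $\rho+\mu$ to be so small that

$$2c\,b(0)<\min\{r,\delta\}.\tag{12}$$

The hypothesis then applies to any solution of the LISS system that has initial error at most $c(\rho+\mu)$ and is driven by tails of $u$ and $\bar v$. For as long as such a solution is defined, it satisfies

$$(\text{error at time }t)+\mu\le b(t).\tag{13}$$

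We will show that the given solution of the other system exists for all time and satisfies

$$(\text{error at time }t)\le c\,b(\theta(t)).\tag{14}$$

This suffices. Indeed, $\rho+\mu\le\max\{2\rho,2\mu\}$, so $c\,b(\theta(t))\le\tilde\beta(\rho,t)+\tilde\gamma(\mu)$, where

$$\tilde\beta(\rho,t):=c\,\beta(2c\rho,\theta(t))+\rho e^{-t},\qquad\tilde\gamma(\mu):=c\,\big(\beta(2c\mu,0)+\gamma(\mu)+\mu\big).$$

Here $\tilde\beta\in\mathcal{KL}$, $\tilde\gamma\in\mathcal K$, and $\tilde\gamma(\mu)\le\tilde\gamma(2\|u\|_\infty)+\tilde\gamma(2\|\bar v\|_\infty)$, which is the form required in (4) and (5).

**(i) ⟹ (ii).** Here $\rho=\|x_0-x^*\|$ and $t_0=0$. By Proposition 1(b) with $\varepsilon=\rho+\mu$, the point $z_0=\Delta(x_0,v_0)$ lies in $\mathcal S^+$ and within $c(\rho+\mu)$ of $\mathcal O$. The function $x(t)$ in (3) is the solution of (1) from $z_0$ with inputs $u$ and $(v_1,v_2,\dots)$, so (13) applies to it. We show by induction that every $x_k$ is defined, with

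$$t_k\ge k/c,\qquad\|x_k-x^*\|\le c\,b(t_k).\tag{15}$$

For $k=0$ this holds because $\rho\le b(0)$. If it holds for $k$, then $\|x_k-x^*\|+\mu\le2c\,b(0)<r$. By Proposition 1(b), $z_k\in\mathcal S^+$, the point $x_{k+1}$ is defined, and $t_{k+1}\ge t_k+1/c$. Letting $t\nearrow t_{k+1}$ in (13) gives $\operatorname{dist}(x_{k+1},\mathcal O)\le b(t_{k+1})<r$. Now apply Proposition 1(a) to $z=x_{k+1}\in\mathcal S$ with zero input. There $\tau=0$, so (7) gives $\|x_{k+1}-x^*\|\le c\,b(t_{k+1})$.

This proves (15). Since $t_k\ge k/c\ge\theta(k)$, (14) follows.

**(ii) ⟹ (i).** Here $x(0)\in\mathcal S^+$ and $\rho=\operatorname{dist}(x(0),\mathcal O)$. Proposition 1(a) with $\varepsilon=\rho+\mu$ gives $t_0\le c$ and $\operatorname{dist}(x(t),\mathcal O)\le c(\rho+\mu)\le b(0)$ on $[0,t_0)$. As $\theta=0$ on that interval, (14) holds there.

The same application gives $\|x_0-x^*\|\le c(\rho+\mu)$. So (13) applies to the pre-impact states: $\|x_k-x^*\|+\mu\le b(k)<r$ whenever $x_k$ is defined. Proposition 1(b) with $\varepsilon=b(k)$ then shows that $x_{k+1}$ is defined too, that $1/c\le t_{k+1}-t_k\le c$, and that

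$$\operatorname{dist}(x(t),\mathcal O)\le c\,b(k)\qquad(t_k\le t<t_{k+1}).$$

Hence every impact occurs, $t_k\to\infty$, and the solution exists for all time. Finally, $t<t_{k+1}\le(k+2)c$ implies $\theta(t)\le k$, so (14) holds on each interval $[t_k,t_{k+1})$.

In both directions we obtained existence for all time and $t_{k+1}-t_k\ge1/c$, which proves the last assertion of the theorem. $\blacksquare$

*Proof of Corollary 1.* The proof above uses its hypothesis only for tails of the given inputs, so it remains valid when all inputs are zero. Take $\mu=0$ and $\beta(\rho,t)=N\rho e^{-\omega t}$ with $N\ge1$. Then (14) bounds the error of the other system by

$$c^2N\rho\,e^{-\omega\theta(t)}\le c^2Ne^{2\omega}\,\rho\,e^{-\omega t/c}.\qquad\blacksquare$$

## VI. Example: A Nonsmooth Reset

The following system is covered by Theorem 1 but not by the smoothness assumptions of [1]. For $x=(\xi,\eta)\in\mathbb R^2$, let

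$$H(x)=\xi,\qquad f(x,u)=(-1,u),\qquad\Delta(x,v)=\big(1+|\eta|,\ \tfrac12|\eta|+v\big).$$

Assumptions A.1–A.7 hold with $x^*=0$, $T^*=1$ and $\mathcal O=(0,1]\times\{0\}$. The step from $x_k=(0,\eta_k)$ lasts $1+|\eta_k|$, and

$$\eta_{k+1}=\tfrac12|\eta_k|+v_k+\int_0^{1+|\eta_k|}u_k(t)\,dt .$$

Neither the step duration nor the Poincaré map is differentiable at $x^*$. For $\|u\|_\infty\le\frac14$, however, $|\eta_{k+1}|\le\frac34|\eta_k|+\|u\|_\infty+\|\bar v\|_\infty$, and so

$$|\eta_k|\le(\tfrac34)^k|\eta_0|+4\|u\|_\infty+4\|\bar v\|_\infty .$$

By Theorem 1, the orbit is LISS.

## VII. Conclusion

For a periodic orbit with one transversal impact per period, the equivalence between orbital LISS and LISS of the forced Poincaré map follows from a single estimate on one continuous phase. Transversality enters only through the scalar inequality (8) for the nominal solution. This is why locally Lipschitz dynamics and a continuously differentiable switching function suffice.
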